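# Spurious Layers in Soft-Margin Support Vector Clustering with a Shrinking Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector clustering takes its clusters to be the connected components of the region accepted by a one-class support vector machine. It is valued for finding their number by itself. We show that in the usual smoothing regime this number is wrong, in every fixed dimension. Let $N$ points be drawn independently from a density on $\mathbb R^d$ with bounded Lipschitz gradient. Let the soft-margin parameter correspond to a positive regular level below the maximum of the density, and let the Gaussian bandwidth satisfy $\sigma\to0$ and $N\sigma^{d+2}/\log N\to\infty$. Then the number of clusters tends to infinity almost surely. For $\sigma=N^{-\beta}$ with $0<\beta<1/(d+2)$, it is at least of order $\log^2N$. The cause is a boundary layer. Near the edge of every true cluster, the rescaled decision function approaches one universal oscillating profile, whose valleys form nested closed barriers. For these polynomial bandwidths we also determine the effect of a tolerance $\varepsilon$ in the connectivity test, for any solver, budgeted or not, that is uniformly accurate to $\varepsilon/4$. For suitable constants $c,A>0$, the count has exact order $\log^2(\sigma/\varepsilon)$ when $\sigma N^{-c}\le\varepsilon\le c\sigma$, and it is correct when $A\sigma\le\varepsilon\le c$.

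## 1. Introduction

Support vector clustering (SVC) was introduced by Ben-Hur, Horn, Siegelmann and Vapnik [3]. Its first phase trains a one-class support vector machine [13], which accepts a region called the domain of novelty. Its second phase groups the data by the connected components of that region. The method is attractive because clusters may have any shape and their number need not be supplied.

Much later work has made the two phases faster. Equilibrium-based rules accelerate the second phase [8, 10]. Pham, Le and Dang [12] solve the first phase by stochastic gradient descent with a budget on the number of support vectors. They start the second phase from a strip around the decision boundary, defined by a tolerance. In this line of work the exact solution is the target, and budgets and tolerances are concessions to speed. We ask whether that target has the right number of clusters, and how the answer depends on the accuracy.

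The closest earlier result is due to Vert and Vert [15]. They show that, with a suitably shrinking bandwidth, the one-class solution converges in $L^2$ to the density truncated at a certain height. This gives consistent estimates of the level sets strictly below that height, and Thomas, Feuillard and Gramfort [14] lower the offset to exploit it. SVC, however, cuts exactly at the truncation height, where the limit is flat. Knowing that the solution oscillates about this height would not settle the question either. For $d\ge2$, oscillations may only punch holes in a cluster. To split it, they must form a closed barrier with no opening.

We show that such barriers appear, without any symmetry of the density. Our setting is an independent sample in fixed dimension, a density with bounded Lipschitz gradient, a positive regular level, and a Gaussian bandwidth with $\sigma\to0$ and $N\sigma^{d+2}/\log N\to\infty$. It includes the textbook choice $\sigma\asymp N^{-1/(d+4)}$. The contributions are as follows.

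- We identify the decision function near the boundary of a true cluster. After rescaling, it is given by a function of one variable that depends on neither the density nor the dimension (Theorem 5).
- We prove that the number of clusters diverges. For $\sigma=N^{-\beta}$ with $0<\beta<1/(d+2)$, it is at least of order $\log^2N$ (Theorem 8).
- For the same polynomial bandwidths, we prove that a tolerance of order $\sigma$ is necessary and sufficient for the correct count. For smaller tolerances $\varepsilon$, down to $\sigma N^{-c}$, the count has exact order $\log^2(\sigma/\varepsilon)$ (Theorem 9).
- For radial densities and deterministic parameters with $\sigma^2\log N\to\infty$, we prove that even the largest cluster holds a vanishing fraction of the data (Theorem 10).

Several ingredients have precedents. Minimum-energy measures of analytic kernels on an interval are known to be discrete [5]. The exponent $4/3$ that appears in our count of barriers was derived heuristically by Abbott and Machta [1] for a related problem, capacity-achieving priors. Testing connectivity at a slightly lower level is a standard pruning device for cluster trees [6]. Our proofs use total positivity [9] and band-limited test functions of the kind used in [7].

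Section 2 recalls the optimization problem. Section 3 describes the boundary layer, and Section 4 draws the consequences for clustering. All proofs are in the appendix.

## 2. Large margin one-class support vector machine

Let $K(x,x')=e^{-|x-x'|^2/(2\sigma^2)}$ have feature map $\phi$. Following [12], let $\mathbf w^*$ minimize

$$J(\mathbf w)=\frac12\|\mathbf w\|^2+\frac CN\sum_{i=1}^N\max\{0,1-\langle\mathbf w,\phi(x_i)\rangle\}.$$

The decision function is $f(x)=\langle\mathbf w^*,\phi(x)\rangle-1$, and the domain of novelty is $\{f\ge0\}$. The optimality conditions are $\mathbf w^*=\frac CN\sum_i a_i\phi(x_i)$ with

$$0\le a_i\le1,\qquad a_i=1\ \text{ if }f(x_i)<0,\qquad a_i=0\ \text{ if }f(x_i)>0.\tag{1}$$

Write $g_h$ for the centred Gaussian density with covariance $h^2I$, in the dimension given by the context. Put $g=g_1$ and $G=g_{1/\sqrt2}$, so that $g=G*G$. Define

$$P_N=\frac1N\sum_i\delta_{x_i},\qquad \mu=\frac1N\sum_i a_i\delta_{x_i},\qquad \lambda_N=\frac1{C(2\pi)^{d/2}\sigma^d}.$$

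Then

$$\lambda_Nf=\mu*g_\sigma-\lambda_N.\tag{2}$$

Choosing $C$ therefore amounts to choosing a density level $\lambda_N$. The formulations of [3, 13] fix an outlier fraction instead. They are covered by Corollary 11.

## 3. Boundary layer of the domain of novelty

### 3.1. Setting

The points $x_1,x_2,\ldots$ are independent, with law $P$ and density $p$ on $\mathbb R^d$. We assume the following.

**(A1)** The gradient of $p$ is bounded and Lipschitz. The level $\lambda$ satisfies $0<\lambda<\max p$, and $\nabla p\ne0$ on $\Gamma=\{p=\lambda\}$.

**(A2)** As $N\to\infty$, we have $\lambda_N\to\lambda$ and

$$\eta:=\sigma+\sqrt{\frac{\log N}{N\sigma^{d+2}}}\longrightarrow0.$$

The *true clusters* are the components of $\{p\ge\lambda\}$. Let $k$ be their number, and let $m$ be the number of components of $\Gamma$. Both are finite, since $p$ tends to zero at infinity and $\Gamma$ is a compact $C^1$ hypersurface.

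Except in Theorem 10, all statements about the sample hold on one event of probability one, for every parameter sequence satisfying (A2), and for all large $N$. The parameters may therefore depend on the data. The letters $c$ and $A$ denote small and large positive constants that may change from line to line. They may depend on $p,\lambda,d$ unless stated otherwise.

Fix $\rho\in(0,\lambda)$ such that $\nabla p\neq0$ on the collar $\mathcal N=\{|p-\lambda|\le\rho\}$. The flow of $\nabla p/|\nabla p|^2$ identifies $\mathcal N$ with $\Gamma\times[\lambda-\rho,\lambda+\rho]$. For $x\in\mathcal N$, let $\bar x$ be the point of $\Gamma$ on its flow line. Let $s(x)$ be the value of $|\nabla p|$ where that line meets $\{p=\lambda_N\}$. Put

$$\tau(x)=\frac{p(x)-\lambda_N}{\sigma s(x)},\qquad R=\log^2(1/\eta).$$

Thus $\tau$ measures depth inside a cluster in units of the bandwidth, and $(\bar x,\tau)$ are coordinates on $\mathcal N$. For $|t|\le R$, the set $\{\tau=t\}$ is a homeomorphic copy of $\Gamma$.

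### 3.2. The limiting profile

The first three lemmas are deterministic tools. Lemma 1 turns a local sign condition, such as the one supplied by (1), into a pointwise bound.

**Lemma 1.** *Let $\zeta$ be a signed measure on $\mathbb R^d$ and $u=\zeta*g$. Let $\varrho\ge|\zeta|$ be a measure with $\varrho(B(y,1))\le M(1+|y|)$ for all $y$. Let $L\ge1$ and $\kappa\ge0$, and let $E$ be a function with $|E|\le\xi$. If*

$$(u-E*G)\,\zeta\le\kappa\varrho\quad\text{as measures on }B(0,L),$$

*then, with constants depending only on $d$,*

$$|u(0)|\le AL^A\left(\xi+\sqrt{\kappa M}+Me^{-cL^{2/3}}\right).$$

**Lemma 2.** *For every $b>0$ there is $A_b$ such that the following holds for all $Q>0$ and $T\ge T_0(b,Q)$. Let $n$ be a nonnegative measure on $\mathbb R$ with $n([t,t+1])\le Q(T+|t|)$ for all $t$. Suppose that*

$$|n*g(t)-t|\le Qe^{-bT^{2/3}}\qquad\text{for }|t-T|\le T^{1/3}.$$

*Then $n$ gives positive mass to $\{t:|t-T|\le A_bT^{-1/3}\}$.*

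Let $\mathcal H$ be the reproducing kernel Hilbert space of $g(t-t')$ on $\mathbb R$. For a nondecreasing vector $X\in\mathbb R^n$, let $V_X$ be spanned by the derivatives $g^{(l)}(\cdot-t)$, where $t$ is an entry of $X$ and $l\ge0$ is less than its multiplicity. The next bound does not depend on the number or the spacing of the nodes.

**Lemma 3.** *For nondecreasing $X,Y\in\mathbb R^n$ and $W\in\mathcal H$, some $\Phi\in V_X$ interpolates $W$ on $Y$, with multiplicities, and satisfies*

$$\|\Phi\|_{\mathcal H}\le e^{|X-Y|^2/2}\|W\|_{\mathcal H}.$$

The profile is defined by an obstacle problem on the line.

**Lemma 4.** *There is exactly one function of the form $U(t)=\nu*g(t)-t$, with $\nu$ a nonnegative measure, that is finite and nonnegative on $\mathbb R$ and vanishes on the support of $\nu$. It has the following properties, with absolute constants in (i) and (ii).*

*(i) $U(t)\le Ae^{-ct^{2/3}}$ for $t\ge0$, and $0\le U(t)+t\le A$ for $t\le0$.*

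*(ii) For all large $T$, the set $\{t\in[T,2T]:U(t)\ge e^{-AT^{2/3}}\}$ has measure at least $T/3$.*

*(iii) For every $\kappa_0$ and $0<\kappa\le\kappa_0$, the equation $U(t)=\kappa$ has at most $A(\kappa_0)\log^2(2+1/\kappa)$ real solutions.*

### 3.3. Convergence analysis

**Theorem 5.** *Under (A1) and (A2),*

$$\sup_{|\tau(x)|\le R}\left|\frac{\lambda_Nf(x)}{\sigma s(x)}+U(\tau(x))\right|\le\eta^{1/(3d)}.$$

The estimate is uniform along the whole boundary. Every depth $t\in[0,R]$ with $U(t)>\eta^{1/(3d)}$ therefore gives a complete copy of $\Gamma$ that the domain of novelty does not meet. The next two lemmas describe $f$ away from the layer and locate accepted data points within it.

**Lemma 6.** *Under (A1) and (A2), every $x$ outside $\{|\tau|<R\}$ satisfies*

$$\left|1+f(x)-\min\{1,p(x)/\lambda_N\}\right|\le R^A\left(\sigma\eta+e^{-cR^{2/3}}\right).$$

*Moreover, $\mu(\mathbb R^d)\to\int\min\{p,\lambda\}$.*

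**Lemma 7.** *Under (A1) and (A2), there are an absolute constant $A_*$ and a constant $T_0$ with the following property. Whenever*

$$T_0\le T:=\tau(x)\le\left(\frac{\log(1/\eta)}{3d}\right)^{3/2},$$

*some data point satisfies $f(x_i)\ge0$, $|x_i-x|\le\sigma R$ and $|\tau(x_i)-T|\le A_*T^{-1/3}$.*

## 4. Clustering assignment

We treat exact and approximate solutions together. Let $\varepsilon\ge0$, and let $\tilde f$ be any continuous function with $\sup|\tilde f-f|\le\varepsilon/4$. Call a data point *retained* if $\tilde f(x_i)\ge-\varepsilon/4$. Define

$$\hat k_\varepsilon=\text{the number of components of }\{\tilde f\ge-\varepsilon\}\text{ that contain a retained point}.$$

Then $\hat k_0$ is the number of clusters of exact SVC. Components without data are not counted.

By strong convexity, any model with $J(\tilde{\mathbf w})-J(\mathbf w^*)\le\varepsilon^2/32$ gives an admissible $\tilde f$, however its budget was maintained. The results below are uniform over admissible $\tilde f$.

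**Theorem 8.** *Assume (A1) and (A2). There are $\varepsilon_1>0$ and a constant $c_d>0$ depending only on $d$ such that, for $0\le\varepsilon\le\varepsilon_1\sigma$,*

$$\hat k_\varepsilon\ge c_d\,m\log^2\frac1{\eta+\varepsilon/\sigma}.$$

*In particular, $\hat k_0\to\infty$ almost surely. If $\sigma=N^{-\beta}$ with $0<\beta<1/(d+2)$, then $\hat k_0\ge c_{d,\beta}\,m\log^2N$.*

The clusters found in the proof are separated by nested copies of the components of $\Gamma$. The bound for $\hat k_0$ applies to any rule that links points only along paths inside the domain, such as the exact segment test. A test that inspects finitely many points of a segment can step over a barrier, and we make no claim about it.

**Theorem 9.** *Assume (A1), (A2), and $\eta\le\sigma^a$ for some fixed $a>0$. There are constants $A_0,\varepsilon_0>0$ such that*

$$\hat k_\varepsilon\le A\log^2(2+\sigma/\varepsilon)\quad\text{if }\ \sigma\eta^{1/(4d)}\le\varepsilon\le A_0\sigma,$$

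$$\hat k_\varepsilon=k\quad\text{if }\ A_0\sigma\le\varepsilon\le\varepsilon_0.$$

*Consequently, for a small enough $\varepsilon_1>0$, we have $\hat k_\varepsilon\asymp\log^2(\sigma/\varepsilon)$ throughout $\sigma\eta^{1/(4d)}\le\varepsilon\le\varepsilon_1\sigma$.*

The extra assumption holds for every $\sigma=N^{-\beta}$ with $0<\beta<1/(d+2)$. In this regime a tolerance of order $\sigma$ is thus necessary and sufficient for the correct count. Once $\varepsilon$ is far below $\sigma$, solving and labeling more accurately produces more spurious clusters.

The layers found in Theorem 8 hold a vanishing fraction of the data. The next result shows that discarding small clusters is not always a remedy.

**Theorem 10.** *Assume (A1), with $p$ radial. Let $\sigma$ and $\lambda_N$ be deterministic, with $\lambda_N\to\lambda$, $\sigma\to0$ and $\sigma^2\log N\to\infty$. Then the domain of novelty contains at least $\left(1-\int\min\{p,\lambda\}-o_P(1)\right)N$ data points, but its largest cluster contains only $o_P(N)$.*

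This applies, for instance, to a single standard Gaussian in any dimension.

**Corollary 11.** *Consider the one-class machine of [13], or equivalently the sphere of [3], with a fixed outlier fraction $q\in(0,1)$. Define $\lambda$ by $\int\min\{p,\lambda\}=q$. If (A1) holds and $\eta\to0$, then the solution, normalized to offset one, satisfies (1), (2) and (A2). Hence Theorems 5 and 8 apply to it, and so does Theorem 9 when $\eta\le\sigma^a$.*

## 5. Conclusion

Under (A1) and (A2), the exact solution of support vector clustering has a diverging number of clusters in every dimension. The spurious layers we exhibit come from a universal solution of an obstacle problem, so they persist as sampling noise vanishes. For polynomial bandwidths in this range, a tolerance of the order of the bandwidth removes them, and no tolerance of smaller order does. This also gives budgeted solvers a concrete accuracy to aim for.

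We have not proved a matching upper bound for $\hat k_0$ itself, which may be much larger than $\log^2N$. The hard-margin case and faster shrinking bandwidths are also outside our results.

## Appendix A. Proofs regarding the limiting profile

We use three classical facts.

**(F1)** For strictly increasing $X,Y\in\mathbb R^n$, the determinant $D(X,Y)=\det(e^{X_iY_j})$ is positive. For nondecreasing $X$, a nonzero element of $V_X$ has at most $n-1$ real zeros, counted with multiplicity [9].

**(F2)** The space $\mathcal H$ consists of the restrictions to $\mathbb R$ of the entire functions $W$ for which

$$\|W\|_{\mathcal H}^2=\sqrt{2/\pi}\iint|W(x+iy)|^2e^{-2y^2}\,dx\,dy$$

is finite. This is a rescaled form of Bargmann's theorem [2].

**(F3)** Cartan's estimate [11, Lecture 11]. Let $F$ be entire, with $|F(z_0)|\ge e^{-L}$ and $|F|\le e^L$ on $|z-z_0|\le2er$. For every $\theta\in(0,1)$, we have $|F|\ge e^{-A(\theta)L}$ on $|z-z_0|\le r$, outside discs whose radii sum to at most $\theta r$.

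**Proof of Lemma 1.** Put $\alpha=L^{-1/3}$ and $\chi(y)=\prod_j\operatorname{sech}(\alpha y_j)$. Write $\operatorname{av}$ for the average over $b\in\{\pm\alpha/2\}^d$, so that $1/\chi(y)=\operatorname{av}e^{2b\cdot y}$. Let

$$\beta=\chi\zeta,\qquad \beta_b=e^{b\cdot y}\beta,\qquad Z^2=\operatorname{av}\|\beta_b*G\|_2^2.$$

Since $\chi(y)\le2^de^{-\alpha\|y\|_1}$, each $\beta_b$ has total variation at most $AML^A$. Completing the square gives $u(0)=e^{d\alpha^2/8}\operatorname{av}(\beta_b*g)(b)$, and hence $|u(0)|\le AZ$. In the same way,

$$\int u\,d\beta=\operatorname{av}\iint g(x-y)e^{b\cdot(y-x)}\,d\beta_b(x)\,d\beta_b(y)
=\frac{e^{d\alpha^2/8}}{(2\pi)^d}\operatorname{av}\int e^{-|\omega|^2/2}\cos(b\cdot\omega)\,|\hat\beta_b(\omega)|^2\,d\omega.$$

The cosine is at least $1/2$ for $|\omega|\le2/(\alpha\sqrt d)$. Elsewhere we bound $|\hat\beta_b|$ by the total variation. By Plancherel's identity,

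$$\int u\,d\beta\ge\tfrac12Z^2-AL^AM^2e^{-cL^{2/3}}.\tag{3}$$

For an upper bound, use the hypothesis on $B(0,L)$. Outside that ball, use the decay of $\chi$ and the bound $|u-E*G|\le AM(1+|y|)+\xi$. Since $\alpha L=L^{2/3}$,

$$\int(u-E*G)\,d\beta\le AL^A\left(\kappa M+M(M+\xi)e^{-cL^{2/3}}\right).\tag{4}$$

Finally, for every $b$,

$$\beta*G(z)=e^{-b\cdot z+|b|^2/4}(\beta_b*G)(z-b/2).$$

On each orthant choose $b$ with the signs of $z$ and apply the Cauchy–Schwarz inequality. This gives $\|\beta*G\|_1\le AL^AZ$, so $|\int E*G\,d\beta|\le AL^A\xi Z$. Together with (3) and (4), this is a quadratic inequality for $Z$, which yields the claim. ∎

**Proof of Lemma 2.** Put $\Omega=T^{1/3}$, $\zeta=n-t\,dt$ and $V=\zeta*g$. The function $V$ is entire. For large $T$, its modulus is at most $e^{\Omega^2}$ on the disc $|z-T|\le\Omega$, and at most $e^{-b\Omega^2/2}$ on the real diameter.

The arc of a half-disc has harmonic measure at most $2|y|/\Omega$ at $T+iy$. The two-constants theorem therefore gives $c_b>0$ such that, for $|y|\le c_b\Omega$,

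$$\left|\int e^{iy(t-T)}g(t-T)\,d\zeta(t)\right|=e^{-y^2/2}|V(T+iy)|\le e^{-b\Omega^2/4}.\tag{5}$$

Fix a real Schwartz function $\psi$ with compactly supported Fourier transform, with $\int\psi>0$, and with $\psi\le0$ outside $[-1,1]$. One can take $(1-t^2)\psi_0(lt)^2$, where $\psi_0\neq0$ is real, Schwartz and band-limited, and $l$ is large. Choose $A_b$ so that, for $r=A_b/\Omega$, the spectrum of $\psi(\cdot/r)$ lies in $[-c_b\Omega,c_b\Omega]$. By Fourier inversion and (5),

$$\int\psi\left(\frac{t-T}r\right)g(t-T)\,d\zeta(t)=O(e^{-b\Omega^2/4}).$$

If $n([T-r,T+r])=0$, the contribution of $n$ is nonpositive. The integral is then at most $-(1+o(1))\,Tr\,g(0)\int\psi$, which tends to $-\infty$. This is a contradiction for large $T$. ∎

**Proof of Lemma 3.** First let $X$ and $Y$ be strictly increasing, and set

$$H_{ij}(X,Y)=\partial_{X_i}\partial_{Y_j}\log D(X,Y).$$

Adding $h$ to every entry of $X$ multiplies $D$ by $e^{h\sum_jY_j}$, and symmetrically for $Y$. Hence every row and column of $H$ sums to one.

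Let $X'$ arise from $X$ by slightly increasing $X_i$, and $Y'$ from $Y$ by slightly increasing $Y_j$. The Desnanot–Jacobi identity and (F1) give

$$D(X,Y)D(X',Y')-D(X',Y)D(X,Y')=D(X\cup X',Y\cup Y')\,D(X\cap X',Y\cap Y')>0,$$

where an empty determinant equals one. Thus $H_{ij}\ge0$. So $H$ is doubly stochastic and has operator norm at most one. With $v=Y-X$,

$$\log\frac{D(X,X)D(Y,Y)}{D(X,Y)^2}=\int_0^1\!\!\int_0^1v^{\mathsf T}H(X+tv,X+t'v)\,v\,dt\,dt'\le|v|^2.$$

The ratio $D(X,Y)/\sqrt{D(X,X)D(Y,Y)}$ is unchanged when $e^{xy}$ is replaced by $g(x-y)$. It is therefore the product of the singular values of the orthogonal projection $V_X\to V_Y$. All of these are at most one, so the smallest is at least $e^{-|v|^2/2}$.

Divided differences of $t\mapsto g(\cdot-t)$ give a basis of $V_X$ that is continuous in $X$, also when entries merge. The singular value bound thus extends to nondecreasing vectors. Take $\Phi\in V_X$ with the same projection onto $V_Y$ as $W$. By the reproducing property, it interpolates $W$ on $Y$. ∎

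**Proof of Lemma 4.** *Existence and uniqueness.* Minimize $\frac12\iint g(t-t')\,d\nu\,d\nu-\int t\,d\nu$ over nonnegative measures on $[0,T]$. The functional is coercive and weakly continuous, so there is a minimizer $\nu_T$. It satisfies $\nu_T*g\ge t$ on $(-\infty,T]$, with equality on its support.

Evaluating that equality at a support point in $[t-1,t+1]$, if there is one, gives

$$\nu_T([t-1,t+1])\le A(1+|t|).\tag{6}$$

Along a subsequence $T\to\infty$, the measures converge vaguely and their Gaussian convolutions converge locally uniformly. The limit $\nu$ is a solution.

Every solution obeys (6), for the same reason. For two solutions,

$$(U-U')(\nu-\nu')=-U\nu'-U'\nu\le0.$$

Lemma 1, applied at any centre with $L\to\infty$, gives $U=U'$.

Put $\zeta=\nu-t\,dt$. Then $U=\zeta*g$ is entire, and

$$|U(x+iy)|\le A(1+|x|)e^{y^2/2}.\tag{7}$$

We have $U>0$ on $(-\infty,0]$, and $\nu*g$ is unbounded. Hence $\nu$ consists of atoms $0<t_1<t_2<\cdots\to\infty$. Each is a zero of $U$ of order at least two.

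*Part (i).* On $[0,\infty)$ we have $U\zeta=-tU\,dt\le0$. For $t\ge1$, apply Lemma 1 at the centre $t$, with $L=t$ and $M=At$. For $t\le0$, use $0\le\nu*g(t)\le\nu*g(0)$.

Lemma 2 now shows that every large $t$ is within $At^{-1/3}$ of an atom. Therefore

$$\sum_{t_j\le2T}(t_{j+1}-t_j)^2\le AT^{2/3}\qquad(T\ge1).\tag{8}$$

*Part (ii).* Let $T$ be large and $\Omega=T^{1/3}$. We build a test function that has a definite sign against $\zeta$, and use it to show that $U$ cannot be too small near $T$.

**Step 1: the test function.** Let $j$ be maximal with $t_j\le2T$. Apply Lemma 3 to

$$X=(t_1,t_1,\ldots,t_{j+1},t_{j+1}),\qquad Y=(-1,0,t_1,t_1,\ldots,t_j,t_j),\qquad W(t)=tU(t)e^{-t^2/4}.$$

Here $W\in\mathcal H$ by (7) and (F2). By (8), the resulting $\Phi$ satisfies $\|\Phi\|_{\mathcal H}\le e^{A\Omega^2}$.

We have $\Phi(-1)=W(-1)<0$. Also, $\Phi$ vanishes at $0$ and doubly at $t_1,\ldots,t_j$. These are all the $2j+1$ zeros allowed by (F1). Hence $t\Phi(t)\ge0$ on $\mathbb R$. Since $|\Phi|$ and $|\Phi'|$ are bounded by $\|\Phi\|_{\mathcal H}$,

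$$\int_{-2}^0t\Phi(t)\,dt\ge e^{-A\Omega^2}.$$

**Step 2: a cutoff.** Let $\chi=\mathbf 1_{(-\infty,T]}*g_{\sqrt2}$. Then $\chi\ge1/2$ on $(-\infty,T]$, and $\chi(t)\le e^{-(t-T)^2/4}$ for $t\ge T$. The atoms up to $2T$ are zeros of $\Phi$, so

$$\int\Phi\chi\,d\zeta=-\int t\Phi\chi\,dt+O\left(e^{A\Omega^2-T^2/5}\right)\le-e^{-A\Omega^2}.\tag{9}$$

Define the entire function

$$S(z)=((\chi\zeta)*g)(z)-\chi(z)U(z)=\int g(z-t)\,(\chi(t)-\chi(z))\,d\zeta(t).$$

For $z=x+iy$ we have $|\chi(z)|\le e^{y^2/4}\chi(x)$ and $|1-\chi(z)|\le e^{y^2/4}(1-\chi(x))$. Use the first bound when $x\ge T$ and the second when $x\le T$. With (6), this gives

$$|S(x+iy)|\le AT\,e^{3y^2/4-c(x-T)^2}.\tag{10}$$

Thus $S\in\mathcal H$ by (F2). At every $t_i$, the functions $S$ and $(\chi\zeta)*g$ have the same value and derivative, because $U$ has a double zero there. Since $\Phi\in V_X$, the reproducing property gives

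$$\langle\Phi,S\rangle_{\mathcal H}=\int\Phi\chi\,d\zeta.$$

By (9) and the bound on $\|\Phi\|_{\mathcal H}$, we obtain $\|S\|_{\mathcal H}\ge e^{-A\Omega^2}$.

By (10), if $A_1$ is a large constant, the region $|z-T|>A_1\Omega$ contributes less than half of the integral in (F2). Hence some $z=x+iy$ with $|z-T|\le A_1\Omega$ satisfies $|S(z)|\ge e^{-A\Omega^2}$.

**Step 3: back to $U$.** We have

$$\chi'(t)=-\frac1{2\pi}\int e^{-\omega^2+i\omega(t-T)}\,d\omega,\qquad \int g(z-t)e^{i\omega t}\,d\zeta(t)=e^{i\omega z-\omega^2/2}U(z+i\omega).$$

Substitution into the definition of $S$ gives

$$S(z)=-\frac1{2\pi}\int e^{-\omega^2+i\omega(z-T)}\,\frac{e^{-\omega^2/2}U(z+i\omega)-U(z)}{i\omega}\,d\omega.$$

For $|\omega|\ge1$, (7) bounds the integrand by $ATe^{-\omega^2+|\omega y|+y^2/2}$. So, for a large constant $A_2$, the range $|\omega|>A_2\Omega$ contributes at most $|S(z)|/2$. The remaining range contributes at most

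$$e^{A\Omega^2}\max\{|U(z')|:|z'-T|\le(A_1+A_2+1)\Omega\},$$

where Cauchy's estimate handles $|\omega|\le1$. Therefore $|U(z_0)|\ge e^{-A\Omega^2}$ at some $z_0$ within $A\Omega$ of $T$.

By (7) and (F3), $U\ge e^{-A\Omega^2}$ on at least half of $[T,T+T^{1/3}]$. This holds for every large $T$. Filling $[T,2T]$ with consecutive intervals of this form proves (ii).

*Part (iii).* Put $\Lambda=\log(2+1/\kappa)$. By (i), all solutions lie in $[-\kappa_0,A\Lambda^{3/2}]$. The gaps between atoms are bounded, so this interval is covered by $A\Lambda$ discs of radius $A\sqrt\Lambda$ centred at atoms. At each centre, $|U-\kappa|=\kappa\ge e^{-\Lambda}$. On each doubled disc, $|U-\kappa|\le e^{A\Lambda}$ by (7). Jensen's formula allows at most $A\Lambda$ zeros in each disc. ∎

## Appendix B. Proofs regarding convergence analysis

The sets $B\cap\{p<l\}$, with $B$ an open ball and $l\in(0,\infty]$, form a class of finite VC dimension. The relative deviation inequalities [4, Theorem 5.1] show that, with probability at least $1-N^{-2}$, every set $F$ in this class satisfies

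$$|P_N(F)-P(F)|\le A\left(\sqrt{\frac{P(F)\log N}N}+\frac{\log N}N\right).\tag{11}$$

By the Borel–Cantelli lemma, (11) almost surely holds for all large $N$. We also have $P_N\to P$ weakly, almost surely. We work on this event.

Let $\theta=\min\{1,l/p\}$ with $l\in(0,\infty]$. Write $g_h$ as a mixture of indicators of balls, and $\theta$ as a mixture of indicators of sublevel sets of $p$. Since $p$ is bounded, integrating (11) gives

$$\sup\left|(\theta(P_N-P))*g_h\right|\le A\sigma\eta\qquad\text{for }h\in\{\sigma,\sigma/\sqrt2\}.\tag{12}$$

Put $\hat p=P_N*g_\sigma$. Its bias is $O(\sigma^2)$ because $\nabla p$ is Lipschitz. Hence

$$\sup|\hat p-p|\le A\sigma\eta.\tag{13}$$

**Proof of Theorem 5.** Fix $x$ with $|\tau(x)|\le R$. Write $\tau=\tau(x)$, $s=s(x)$ and $e=\nabla p(x)/|\nabla p(x)|$. All estimates are uniform in $x$. We have $s=|\nabla p(x)|+O(\sigma R)$. For $|y|\le R+1$, Taylor's formula gives

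$$\frac{p(x+\sigma y)-\lambda_N}{\sigma s}=\tau+e\cdot y+O(\sigma R^2),\qquad \tau(x+\sigma y)=\tau+e\cdot y+O(\sigma R^2).\tag{14}$$

Let $y_i=(x_i-x)/\sigma$, and rescale the unused dual weight:

$$\nu_N=\frac1{N\sigma^{d+1}s}\sum_i(1-a_i)\delta_{y_i}.$$

By (2),

$$h(y):=\frac{\lambda_Nf(x+\sigma y)}{\sigma s}=\frac{\hat p(x+\sigma y)-\lambda_N}{\sigma s}-\nu_N*g(y).$$

By (1), $h\ge0$ on the support of $\nu_N$. Arguing as for (6), with (13) and the Lipschitz continuity of $p$, we get

$$\nu_N(B(y,1))\le A(1+|\tau|+|y|)\qquad\text{for all }y.\tag{15}$$

Put $h_0(y)=\tau+e\cdot y-\nu_N*g(y)$. On $B(0,R+1)$, this function is $AR$-Lipschitz by (15). On the same ball, (13) and (14) give

$$|h-h_0|\le A\eta R^2.\tag{16}$$

We next show that $h_0$ is almost nonpositive. Let $r=(A_1\sigma R)^{1/d}$, where $A_1$ is a constant, so that $r\to0$. Since $N\sigma^{d+1}/\log N\to\infty$, (11) shows that each ball $B(y,r)$ with $|y|\le R$ contains at least $cA_1N\sigma^{d+1}R$ of the points $y_i$.

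If $h>0$ throughout such a ball, all these points have $a_i=0$. The ball then has $\nu_N$-mass at least $cA_1R$, which contradicts (15) when $A_1$ is large. So each such ball contains a point where $h\le0$. With $\kappa=AR^2\eta^{1/d}$, it follows that

$$h_0\le\kappa\ \text{ on }B(0,R),\qquad h_0\ge-\kappa\ \text{ on }B(0,R)\cap\operatorname{supp}\nu_N.$$

Let $\nu_\infty$ be the product of $\nu$, translated by $-\tau$ and placed along $e$, with Lebesgue measure on $e^\perp$. Then

$$h_\infty(y):=\tau+e\cdot y-\nu_\infty*g(y)=-U(\tau+e\cdot y)$$

is nonpositive and vanishes on the support of $\nu_\infty$. For $\zeta=\nu_N-\nu_\infty$ we have $u:=\zeta*g=h_\infty-h_0$. On $B(0,R)$,

$$u\zeta=h_\infty\nu_N-h_0\nu_N+h_0\nu_\infty\le\kappa(\nu_N+\nu_\infty).$$

Apply Lemma 1 with $\varrho=\nu_N+\nu_\infty$, $L=R$, $M=AR$ and $E=0$. It gives

$$|u(0)|\le AR^A\left(\eta^{1/(2d)}+e^{-cR^{2/3}}\right)=o(\eta^{1/(3d)}),$$

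since $R=\log^2(1/\eta)$. Together with (16), this proves the theorem. ∎

**Proof of Lemma 6.** Outside $\{|\tau|<R\}$ we have $|p(x)-\lambda_N|\ge c\sigma R$. So for a small constant $c_1$, the function $p-\lambda_N$ has constant sign and modulus at least $c\sigma R$ on $B(x,2c_1\sigma R)$.

If the sign is negative, then $\lambda_Nf\le\hat p-\lambda_N<0$ on this ball, by (13). All data points in it have $a_i=1$. Since $\hat p$ is bounded, every ball of radius $\sigma$ has $P_N$-mass $O(\sigma^d)$. Thus $\mu*g_\sigma(x)=\hat p(x)+O(e^{-cR^2})$, and the estimate follows from (13).

If the sign is positive, put $\theta=\min\{1,\lambda_N/p\}$ and

$$\zeta=\frac1{N\sigma^d}\sum_i(a_i-\theta(x_i))\,\delta_{(x_i-x)/\sigma},\qquad E(y)=-\left((\theta(P_N-P))*g_{\sigma/\sqrt2}\right)(x+\sigma y).$$

Let $u=\zeta*g$. Because $\theta p=\lambda_N$ on the ball,

$$\lambda_Nf(x+\sigma y)=u(y)-E*G(y)+O(e^{-cR^2})\qquad\text{for }|y|\le c_1R.$$

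By (1), $f(x_i)(a_i-\theta(x_i))\le0$ for every $i$. Lemma 1 therefore applies with $\varrho=|\zeta|$, $L=c_1R$, $M=A$ and $\kappa=Ae^{-cR^2}$. By (12), we may take $\xi=A\sigma\eta$. This proves the estimate.

Inside the layer, $f=O(\sigma R)$ by Theorem 5. Hence $\mu*g_\sigma\to\min\{p,\lambda\}$ uniformly on $\mathbb R^d$. The measures $\mu\le P_N$ are tight, so their total masses converge as stated. ∎

**Proof of Lemma 7.** Use the notation of the proof of Theorem 5, with $\tau=T$. Restrict $\nu_N$ to $B(0,R)$ and weight it by the standard Gaussian density of the component of $y$ in $e^\perp$. Let $n$ be the image of this measure under $y\mapsto T+e\cdot y$.

By (15), $n([t,t+1])\le A(T+|t|)$. For $|t|\le T^{1/3}$,

$$n*g(T+t)-(T+t)=-h_0(te)+O(e^{-cR^2}).$$

Apply Theorem 5 at $x+\sigma te$, and use (14), (16) and Lemma 4(i). Since $\eta^{1/(3d)}\le e^{-T^{2/3}}$, the right side is at most $Ae^{-bT^{2/3}}$ in modulus, for an absolute constant $b>0$.

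Lemma 2 now gives an index $i$ with $a_i<1$, $|y_i|\le R$ and $|e\cdot y_i|\le A_bT^{-1/3}$. By (1), $f(x_i)\ge0$. By (14), the claim holds with $A_*=A_b+1$. ∎

## Appendix C. Proofs regarding clustering assignment

**Proof of Theorem 8.** Put $\Lambda=\log(1/(\eta+\varepsilon/\sigma))$. It exceeds any prescribed constant when $\varepsilon_1$ is small and $N$ is large.

Let $T=(c_0\Lambda)^{3/2}$. Choose $c_0$, depending only on $d$, so small that $2T\le(\Lambda/(3d))^{3/2}$ and that the lower bound in Lemma 4(ii) is at least $e^{-\Lambda/(4d)}$. The set in Lemma 4(ii) has measure at least $T/3$. It therefore contains points $v_1<\cdots<v_n$ with

$$v_{j+1}-v_j\ge3A_*T^{-1/3},\qquad n\ge\frac{T^{4/3}}{18A_*}.$$

On $\{\tau=v_j\}$, Theorem 5 gives

$$f\le-\frac{\sigma s}{\lambda_N}\left(e^{-\Lambda/(4d)}-e^{-\Lambda/(3d)}\right)<-2\sigma e^{-\Lambda}\le-2\varepsilon.$$

So $\tilde f<-\varepsilon$ on all these sets.

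For each component $\Gamma'$ of $\Gamma$ and each $j<n$, consider the open layer

$$\{x\in\mathcal N:\bar x\in\Gamma',\ v_j<\tau(x)<v_{j+1}\}.$$

These layers are disjoint, and their boundaries miss $\{\tilde f\ge-\varepsilon\}$. A component of $\{\tilde f\ge-\varepsilon\}$ that meets a layer is therefore contained in it. Lemma 7, applied at depth $(v_j+v_{j+1})/2$, puts a data point with $f\ge0$ in every layer. Such a point is retained. Hence $\hat k_\varepsilon\ge m(n-1)\ge c_dm\Lambda^2$. ∎

**Proof of Theorem 9.** Retained points satisfy $f\ge-\varepsilon/2$, and

$$\{f\ge-3\varepsilon/4\}\subset\{\tilde f\ge-\varepsilon\}\subset\{f\ge-5\varepsilon/4\}.\tag{17}$$

Since $\eta\le\sigma^a$, the error in Lemma 6 is at most $\sigma\sqrt\eta$. Combining this with Theorem 5 and Lemma 4(i), we can fix $A_0$ such that

$$\sup\left|1+f-\min\{1,p/\lambda_N\}\right|\le A_0\sigma/8.\tag{18}$$

*Large tolerance.* Let $A_0\sigma\le\varepsilon\le\varepsilon_0$. By (17) and (18), all retained points lie in the first of the sets

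$$\{p\ge\lambda_N(1-5\varepsilon/8)\}\subset\{\tilde f\ge-\varepsilon\}\subset\{p\ge\lambda_N(1-11\varepsilon/8)\}.$$

For small $\varepsilon_0$, both levels lie in the collar. The first and last sets then have $k$ components each, matched by inclusion. By Lemma 7, each component of the first set contains a retained point. Hence $\hat k_\varepsilon=k$.

*Small tolerance.* Let $\sigma\eta^{1/(4d)}\le\varepsilon\le A_0\sigma$. By (17), it suffices to cover the retained points by $A\log^2(2+\sigma/\varepsilon)$ connected subsets of $\{f\ge-3\varepsilon/4\}$.

Outside $\{|\tau|<R\}$, points with $p<\lambda_N$ have $f\le-c\sigma R$, so they are not retained. The remaining set $\{p\ge\lambda_N\}\setminus\{|\tau|<R\}$ has $k$ components. On it, $|f|\le\sigma\sqrt\eta\le3\varepsilon/4$.

It remains to cover the layer. Cover $\Gamma$ by a fixed finite number of connected patches, so small that for large $N$ the function $s$ takes values in an interval $[s_0,1.1s_0]$ over each patch. Fix a patch and put

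$$\kappa=\frac{0.6\,\lambda_N\varepsilon}{\sigma s_0}.$$

Then $\kappa$ is bounded, and $\eta^{1/(3d)}=o(\kappa)$. Over this patch, Theorem 5 shows that $f\ge-\varepsilon/2$ implies $U(\tau)\le\kappa$. It also shows that $U(\tau)\le\kappa$ implies $f\ge-(0.66+o(1))\varepsilon\ge-3\varepsilon/4$.

In the coordinates $(\bar x,\tau)$, take the products of the patch with the components of $\{U\le\kappa\}\cap[-R,R]$. These sets are connected, lie in $\{f\ge-3\varepsilon/4\}$, and cover the retained points of the layer over the patch. By Lemma 4(iii), there are at most $A\log^2(2+\sigma/\varepsilon)$ of them. Summing over the patches gives the upper bound.

The matching lower bound is Theorem 8, since $\eta\le\varepsilon/\sigma$ in this range. ∎

**Proof of Theorem 10.** The hypotheses imply (A2). At least $\sum_i(1-a_i)=N(1-\mu(\mathbb R^d))$ data points have $f\ge0$. The first claim thus follows from Lemma 6.

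Let $\mathbf w^\circ$ minimize the population version of $J$, and let $f^\circ$ be its decision function. By uniqueness, $f^\circ$ is radial. It is real-analytic and tends to $-1$ at infinity, so its zero set is null. The optimality condition is therefore

$$\mathbf w^\circ=C\int_{\{f^\circ<0\}}\phi\,dP,\qquad\text{that is,}\qquad \lambda_N(1+f^\circ)=(p\mathbf 1_{\{f^\circ<0\}})*g_\sigma.\tag{19}$$

The vector $C\int_{\{f^\circ<0\}}\phi\,d(P-P_N)$ is a subgradient of $J$ at $\mathbf w^\circ$. Its mean square norm is at most $C^2/N$. Strong convexity and $\sigma^2\log N\to\infty$ give, for every fixed $L$,

$$\sup|f-f^\circ|=O_P(\sigma^{-d}N^{-1/2})=o_P(e^{-L/\sigma^2}).\tag{20}$$

Let $F(r)=f^\circ(r,0,\ldots,0)$. By (19), $F$ is entire and $|F(z)|\le Ae^{|z|^2/(2\sigma^2)}$. Also, $F(r_0)\le-1/2$ at some fixed large $r_0$. Fix a compact interval $I\subset(0,\infty)$ of positive length, and let $\theta>0$. By (F3), there is $L$ such that $|F|\ge e^{-L/\sigma^2}$ on $I$, outside a set of measure at most $\theta$.

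Suppose that $F>-e^{-L/\sigma^2}$ throughout $I$. Then $\{F<0\}\cap I$ has measure at most $\theta$. Integrate (19) over the annulus $\mathcal A$ whose radii form the middle third of $I$. This gives

$$\tfrac12\lambda_N\operatorname{vol}(\mathcal A)\le P\left(f^\circ<0,\ |x|\in I\right)+o(1)\le A_I\theta+o(1),$$

which is false for small $\theta$ and large $N$.

So $F(r)\le-e^{-L/\sigma^2}$ for some $r\in I$. By (20), with probability tending to one, the domain of novelty misses the whole sphere of radius $r$.

Apply this to a partition of $[h,1/h]$ into finitely many intervals of length at most $h$. With probability tending to one, every cluster lies in $\{|x|\le2h\}$, in $\{|x|\ge1/h-h\}$, or in the union of two adjacent annuli of the partition. The largest $P$-mass of these sets tends to zero with $h$. The law of large numbers completes the proof. ∎

**Proof of Corollary 11.** The dual problem of [13] minimizes $\iint g_\sigma(x-x')\,d\mu\,d\mu$ over $0\le\mu\le P_N$ with $\mu(\mathbb R^d)=q$. Its optimality conditions are (1) and (2), with $\lambda_N>0$ equal to the offset.

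For any level $l$ in place of $\lambda_N$, these conditions characterize the maximizer of

$$l\,\mu(\mathbb R^d)-\frac12\iint g_\sigma(x-x')\,d\mu\,d\mu\qquad\text{over }0\le\mu\le P_N.$$

Comparing the maximizers for two levels shows that the total mass is nondecreasing in $l$. For small $h>0$, the levels $\lambda\pm h$ satisfy (A1). By Lemma 6, the corresponding masses converge to

$$\int\min\{p,\lambda-h\}<q<\int\min\{p,\lambda+h\}.$$

Hence $\lambda-h\le\lambda_N\le\lambda+h$ for all large $N$. Since $h$ is arbitrary, $\lambda_N\to\lambda$, and (A2) holds. ∎
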